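# Short NP-hardness proofs for minimising total average cycle stock subject to practical constraints

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In the cycle stock problem of Silver and Moon, every item takes its order frequency from one common list, and the sum of the frequencies is bounded. Myung and Moon showed that, with data written in binary, the problem is NP-hard, even for identical items. We derive both statements from one elementary identity. For the general problem, we give an exact reduction from PARTITION that needs no large constant and no error estimate. For identical items, we give a reduction from EXACT COVER that needs a single one-line estimate. In both reductions, the number of items is at most the length of the input.

**KEYWORDS** Inventory; complexity; reorder intervals

## 1. Introduction

Silver and Moon (1999) asked how often each item in a population should be reordered if the total average cycle stock is to be as small as possible. Their model has two practical restrictions: only certain reorder intervals are permitted, and only a limited number of orders can be placed per unit time. We state it in terms of order frequencies, which are the reciprocals of the intervals, with the following notation:

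- $n$ = number of items,
- $w_i$ = weight of item $i$, that is, half the product of its demand rate and unit variable cost,
- $Y=\{Y_1,\dots,Y_m\}$ = set of permitted frequencies, which are positive integers,
- $N$ = limit on the sum of the frequencies,
- $y_i$ = frequency chosen for item $i$.

The problem is

$$
\text{(P1)}\qquad \min\ z(y)=\sum_{i=1}^n \frac{w_i}{y_i}
\quad\text{subject to}\quad \sum_{i=1}^n y_i\le N,\qquad y_1,\dots,y_n\in Y.
$$

Its decision version asks whether some feasible $y$ has $z(y)\le K$ for a given rational number $K$. Throughout, numbers are written in binary and the weights are listed item by item.

Silver and Moon (1999) solved (P1) in pseudo-polynomial time, and Hsieh (2001) and Billionnet (2003) treated it as a multiple-choice knapsack problem. NP-hardness, including the case of equal weights, is due to Myung and Moon (2020, Theorem 1 and Corollary 1). Theirs is the only earlier proof that we know. It starts from the unbounded subset sum problem and adds a large offset to the input numbers. It then imposes two coupled conditions on the weights and the offset, and bounds the objective by a separate chain of inequalities in each direction.

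Related allocation problems with a common set of permitted values are NP-hard when the resource constraint is an equation (van der Klauw, Gerards, & Hurink, 2017; see also Schoot Uiterkamp, 2023). In that setting, even feasibility is hard to decide. By contrast, (P1) is feasible exactly when $n\min Y\le N$, so its hardness must come from the objective.

Our first contribution is a proof of NP-hardness that uses no offset. The input numbers become the gaps between consecutive permitted frequencies, and each weight is the product of the two ends of a gap. Using an objective to confine each variable to two values is a familiar device in concave minimisation (see, for example, Eisenbrand et al., 2019, Section 5.1). Here a convex objective does the same, because the two values are adjacent in $Y$.

Our second contribution is a short proof for equal weights. It keeps the offset idea of Myung and Moon and uses the encoding of sets by digits from Karp (1972). One identity replaces the coupled conditions and both chains of inequalities.

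The two proofs are given in Sections 2 and 3, and either one alone shows that (P1) is NP-hard. The only outside facts used are that PARTITION and EXACT COVER, as stated below, are NP-complete (Karp, 1972).

## 2. Problem complexity

For all $p$, $q$ and $y>0$, expanding the product on the right shows that

$$
\frac{pq}{y}+y=p+q+\frac{(y-p)(y-q)}{y}. \tag{1}
$$

We reduce from the following problem.

**PARTITION INSTANCE:** Positive integers $a_1,\dots,a_n$ and $b$ with $\sum_{i=1}^n a_i=2b$.

**QUESTION:** Is there an $x\in\{0,1\}^n$ with $\sum_{i=1}^n a_ix_i=b$?

**Theorem 1.** *Problem (P1), with positive integer data written in binary, is NP-hard.*

**Proof.** Given an instance of PARTITION, let $m=n+1$ and $Y_1=1$, and put

$$
Y_{i+1}=Y_i+a_i,\qquad w_i=Y_iY_{i+1}\quad(i=1,\dots,n),\qquad N=K=b+\sum_{i=1}^n Y_i .
$$

These numbers can be computed in polynomial time, and $\sum_{i=1}^n (Y_i+Y_{i+1})=2N$. For any $y\in Y^n$, summing (1) with $p=Y_i$ and $q=Y_{i+1}$ gives

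$$
z(y)+\sum_{i=1}^n y_i=2N+\sum_{i=1}^n\frac{(y_i-Y_i)(y_i-Y_{i+1})}{y_i}.
$$

Every term of the last sum is non-negative, because no member of $Y$ lies strictly between $Y_i$ and $Y_{i+1}$. Hence $z(y)\le N$ and $\sum_i y_i\le N$ both hold if and only if all these terms vanish and $\sum_i y_i=N$.

The terms vanish exactly when $y_i=Y_i+a_ix_i$ with $x_i\in\{0,1\}$ for every $i$. The equation $\sum_i y_i=N$ then reads $\sum_i a_ix_i=b$. Thus the two instances have the same answer. □

The construction has a direct inventory interpretation. If each order is charged a unit price, item $i$ costs $w_i/y_i+y_i$. Its weight makes $Y_i$ and $Y_{i+1}$ tie as its best permitted frequencies. Breaking the ties so as to use exactly $N$ orders is the given PARTITION problem.

## 3. Identical items case

When the weights are equal, they can no longer assign each item its own pair of frequencies. We therefore reduce from a problem in which all choices come from one list.

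**EXACT COVER INSTANCE:** A family $\mathcal F$ of subsets of $U=\{1,\dots,n\}$, where $n\ge 1$ and the union of $\mathcal F$ is $U$.

**QUESTION:** Does $\mathcal F$ contain pairwise disjoint sets whose union is $U$?

**Theorem 2.** *Problem (P1), with positive integer data written in binary, is NP-hard even when $w_1=\dots=w_n=1$.*

**Proof.** Given an instance of EXACT COVER, add the empty set to $\mathcal F$. An exact cover has at most $n$ non-empty members and can be padded with empty sets. So the answer is *yes* if and only if there are $S_1,\dots,S_n\in\mathcal F$, with repetition allowed, such that each element of $U$ lies in $S_i$ for exactly one $i$.

Let $a(S)=\sum_{e\in S}(n+1)^e$ and $b=a(U)$. Adding $n$ such numbers in base $n+1$ produces no carries, so digit $e$ of $\sum_i a(S_i)$ counts the indices $i$ with $e\in S_i$. The answer is therefore *yes* if and only if $\sum_{i=1}^n a(S_i)=b$ for some $S_1,\dots,S_n\in\mathcal F$.

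Put $M=2b^2$ and

$$
Y=\{M+a(S):S\in\mathcal F\},\qquad w_i=M^2,\qquad N=nM+b,\qquad K=nM-b+\tfrac12 .
$$

Since $b<(n+1)^{n+1}$, this takes polynomial time. Any $y\in Y^n$ has the form $y_i=M+a(S_i)$, and it is feasible exactly when the integer $s=\sum_i a(S_i)$ is at most $b$. For feasible $y$, identity (1) with $p=q=M$ gives

$$
z(y)=nM-s+\sum_{i=1}^n\frac{a(S_i)^2}{y_i},
\qquad\text{where}\qquad
0\le\sum_{i=1}^n\frac{a(S_i)^2}{y_i}\le\frac{s^2}{M}\le\frac12 .
$$

Hence $z(y)\le K$ if $s=b$, and $z(y)>K$ if $s\le b-1$. The two instances therefore have the same answer. Dividing the weights and $K$ by $M^2$ makes every weight equal to $1$. □

Giving every item demand rate $2$ and unit variable cost $1$ yields $w_i=1$. Theorem 2 thus contains both Theorem 1 and Corollary 1 of Myung and Moon (2020).

It also avoids a question of input size. For an unbounded subset sum instance with target $b$ and smallest number $a_1$, the earlier reduction creates $\lceil b/a_1\rceil$ items, which can be exponential in the input length. That reduction therefore needs either a compact encoding of the items or a further argument that $b/a_1$ may be assumed polynomially bounded. The reductions above create one item for each input number or each element of $U$.

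## 4. Conclusions

We gave short proofs of the result of Myung and Moon (2020) that the cycle stock problem is NP-hard, both in general and for identical items. Both proofs rest on identity (1). With item-dependent weights, its remainder term is non-negative on $Y$ and vanishes at exactly two frequencies, which encode a binary choice. With equal weights, the remainders of a feasible solution add up to at most one half, so the objective detects whether the order limit is met exactly. The hardness is in the ordinary sense. Unless P = NP, the pseudo-polynomial algorithm of Silver and Moon (1999) rules out strong NP-hardness of (P1).
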